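# An Exact Speed Limit for Inertial Mann Algorithms with Constant Coefficients and One Evaluation per Step, with Applications

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study Mann-type algorithms for nonexpansive mappings that have constant coefficients, evaluate the mapping once per step, and may combine any number of earlier values. Given a positive nonincreasing null sequence $\{\varepsilon_n\}$, we prove that some such algorithm has worst-case residual $O(\varepsilon_n)$ at its evaluation points if and only if $\sum 1/(n^2\varepsilon_n)<\infty$. Thus $(\log n)^{1+\delta}/n$ is attainable for every $\delta>0$, while $(\log n)/n$ is not. Necessity holds for arbitrary real coefficients, already for rotations of the plane. Sufficiency is obtained with convex combinations, on bounded convex subsets of every normed space, and the same algorithms converge strongly in Hilbert spaces. For one explicit choice of weights, evaluation errors of size $\eta$ lead to a residual $O((1/n+\eta)\log^2 n)$. We give applications to slowly varying mappings, inexact splitting and stochastic fixed point problems.

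*2020 Mathematics Subject Classification.* 47J26, 47H09, 47H10, 65J15.

*Key words and phrases.* inertial Mann algorithm, stationary iteration, rate of asymptotic regularity, lower bound, strong convergence, inexact evaluation.

## 1. INTRODUCTION

Let $D$ be a nonempty convex subset of a real normed space $X$, and let $S:D\to D$ be nonexpansive, that is, $\|Sx-Sy\|\le\|x-y\|$ for $x,y\in D$. We write $F(S)$ for its set of fixed points and reserve $\mathcal H$ for a real Hilbert space. The quality of an approximate fixed point $t$ is measured by its residual $\|t-St\|$.

The Mann algorithm [21] with a constant parameter $\lambda\in(0,1)$ reads
$$t_{n+1}=(1-\lambda)t_n+\lambda St_n. \tag{1.1}$$
On bounded sets its worst-case residual has the exact order $n^{-1/2}$ (see [2, 5, 10]). Inertial terms are a common way of seeking more speed. Extending the general inertial Mann algorithm of Dong, Cho and Rassias [13], Gebregiorgis, Kumam and Seangwattana [17] took a convex combination of three vectors:
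$$\begin{cases} w_n=t_n+\theta_n(t_n-t_{n-1}),\\ y_n=t_n+\phi_n(t_n-t_{n-1}),\\ z_n=t_n+\gamma_n(t_n-t_{n-1}),\\ t_{n+1}=a_nw_n+b_ny_n+c_nSz_n.\end{cases} \tag{1.2}$$
They studied its weak convergence and turned to a viscosity method for strong convergence. Admissible parameters for related schemes are examined in [12], and combinations of the whole orbit in [9].

Faster rates are known for coefficients that depend on $n$. Halpern's algorithm [18] has residual $O(1/n)$ [19, 23], this order is optimal [11, 22], and it is shared by the fast Krasnosel'skii–Mann algorithm [4]. However, Halpern's algorithm needs a counter that starts when the problem does, and it can multiply evaluation errors by $n$ (see Section 4.1).

We ask how far the idea behind (1.2), combining more vectors, can go when the coefficients stay constant. We call
$$t_n=t_0+\sum_{k=1}^{n}h_k\,(St_{n-k}-t_0),\qquad n\ge1, \tag{1.3}$$
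a *stationary algorithm*. Here $\{h_k\}$ is any real sequence, and $S$ is assumed to be defined at the points that occur. The weight of a value depends only on its age.

The class (1.3) contains every recursion
$$\mathbf w_{n+1}=A\mathbf w_n+\mathbf b\,St_n,\qquad t_n=\mathbf c^{\top}\mathbf w_n,$$
on $X^d$ with constant scalar coefficients satisfying $A\mathbf 1+\mathbf b=\mathbf 1$ and $\mathbf c^\top\mathbf 1=1$, started from $\mathbf w_0=(t_0,\dots,t_0)$. Indeed, $h_k=\mathbf c^\top A^{k-1}\mathbf b$. In particular, it contains (1.1), and the sequence $\{z_n\}$ of (1.2) when the parameters are constant and the two starting points agree.

Our main result, Theorem 3.4, states that a positive nonincreasing null sequence $\{\varepsilon_n\}$ bounds, up to a constant, the worst-case residual of some algorithm (1.3) if and only if
$$\sum_{n=1}^{\infty}\frac1{n^2\varepsilon_n}<\infty. \tag{1.4}$$
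Every such rate is reached by convex weights, which also give strong convergence in Hilbert spaces. The upper estimate can be started at any time, whatever bounded history precedes it. For the weights $h_k=1/(k(k+1))$ it amplifies evaluation errors only by $O(\log^2n)$.

Some of the ingredients have precedents. Lemma 3.1 is a stationary form of the recursive distance estimates of Baillon and Bruck [2] and Cominetti, Soto and Vaisman [10], which were extended to errors in [6]. Theorem 3.2 adapts the standard argument for Halpern's algorithm [24]. The regularizing effect of heavy-tailed averages of powers of a linear operator was studied by Dungey [14]. Volterra equations with completely positive kernels [8] are continuous relatives of (1.3). To our knowledge, the criterion (1.4) and the two estimates behind it are new.

Section 2 collects the tools. Section 3 contains the upper estimate, the lower estimate and the criterion. Applications follow in Section 4 and conclusions in Section 5.

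## 2. PRELIMINARIES

**Lemma 2.1.** [3] *Let $D\subset\mathcal H$ be nonempty, closed and convex, with metric projection $P_D$.*

1. *$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ for $x,y\in\mathcal H$.*
2. *$\langle x-P_Dx,\,y-P_Dx\rangle\le0$ for $x\in\mathcal H$ and $y\in D$.*
3. *If $S:D\to D$ is nonexpansive, then $F(S)$ is closed and convex. If also $x_n\in D$, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $x\in F(S)$.*

**Definition 2.1.** (See [17].) A sequence of nonexpansive mappings $S_n:D\to D$ satisfies *condition (Z)* if all weak cluster points of $\{x_n\}$ lie in $\bigcap_nF(S_n)$ whenever $\{x_n\}\subset D$ is bounded and $x_n-S_nx_n\to0$.

By Lemma 2.1(3), a constant sequence satisfies condition (Z).

**Lemma 2.2.** [15, Chapter XIII] *Let $h_k\ge0$, $h_1>0$, $\sum h_k=1$ and $\sum kh_k=\infty$. Put $q_n=\sum_{k>n}h_k$, $v_0=1$ and $v_n=\sum_{k=1}^nh_kv_{n-k}$. Then $\sum_{k=0}^nv_{n-k}q_k=1$ for all $n$, and $v_n\to0$.*

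**Lemma 2.3.** (Herglotz and Harnack; see [16, Chapter I].) *Let $u$ be positive and harmonic on $\Pi=\{s\in\mathbb C:\operatorname{Re}s>0\}$, with $u(x)/x\to0$ as $x\to+\infty$. There is a positive measure $\nu$ on $\mathbb R$ such that*
$$u(\delta+i\omega)=\int\frac{\delta}{\delta^2+(\omega-v)^2}\,d\nu(v). \tag{2.5}$$
*Moreover,*
$$u(s)\le\frac{|s+\overline{s'}|^2}{\operatorname{Re}s\,\operatorname{Re}s'}\,u(s'),\qquad s,s'\in\Pi. \tag{2.6}$$

**Lemma 2.4.** *Let $\{\varepsilon_n\}$ be positive and nonincreasing with limit zero, and let $n_J=\min\{n\ge1:\varepsilon_n\le2^{-J}\}$. Then (1.4) holds if and only if $\sum_{J\ge1}2^J/n_J<\infty$.*

*Proof.* We have $1/n_J\le\sum_{n\ge n_J}n^{-2}\le2/n_J$. Also, $n\ge n_J$ means $2^J\le1/\varepsilon_n$. Once $\varepsilon_n\le1/2$, the sum of $2^J$ over these $J$ lies between $1/(2\varepsilon_n)$ and $2/\varepsilon_n$. The claim follows by exchanging the order of summation. □

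## 3. MAIN RESULTS

### 3.1. Long Memory Mann Algorithm for Nonexpansive Mappings

We first take convex weights in (1.3) and allow inexact evaluations.

---

**Algorithm 1: Long Memory Mann Algorithm (LMM)**

**Initialization:** Choose $t_0\in X$ and weights such that

(H) $\quad h_1\ge h_2\ge\dots\ge0$ and $\sum_{k\ge1}h_k=1$.

Put $y_n=t_0$ for all $n<0$.

**Iterative Step:** For $n\ge0$, form
$$t_n=\sum_{k\ge1}h_k\,y_{n-k}, \tag{3.7}$$
and obtain $y_n$, an exact or approximate value of the mapping at $t_n$.

---

Only finitely many different vectors occur in (3.7). For $y_n=St_n$ we recover (1.3). Define the tails and the truncated means
$$q_r=\sum_{k>r}h_k,\qquad m_r=\sum_{k\ge1}\min\{k,r\}h_k=q_0+\dots+q_{r-1}.$$
For an integer $J\ge1$ with $q_{2^J}>0$, put
$$\tau_l=\frac{m_{2^l}}{q_{2^l}}\quad(1\le l\le J),\qquad W_J=\sum_{l=1}^J(J-l+4)\,\tau_l .$$

Fix integers $0\le n_0\le n$, a number $\Delta\ge0$ and a nondecreasing function $\varphi\ge0$. We use the following assumptions.

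(A1) $\|y_i-y_j\|\le\Delta$ for all integers $i,j\le n$.

(A2) $\|y_i-y_j\|\le\|t_i-t_j\|+\varphi(i-j)$ for $n_0\le j<i\le n$.

For exact values of a nonexpansive self-mapping of a bounded convex set $D\ni t_0$, they hold with $\Delta=\operatorname{diam}D$, $n_0=0$ and $\varphi=0$.

**Lemma 3.1.** *Let $0\le j<i$, $r=i-j$ and $B,e_1,\dots,e_r\ge0$. Suppose that*
$$\|y_{i-k}-y_{j-p}\|\le B(r-k+p)+e_k\qquad(1\le k\le r,\ p\ge1).$$
*Then $\|t_i-t_j\|\le Br+\sum_{k=1}^rh_ke_k$.*

*Proof.* By (3.7),
$$t_i-t_j=\sum_{k=1}^rh_ky_{i-k}-\sum_{p\ge1}(h_p-h_{p+r})y_{j-p}.$$
By (H), both families of coefficients are nonnegative and have sum $1-q_r>0$. Hence
$$t_i-t_j=\frac1{1-q_r}\sum_{k=1}^r\sum_{p\ge1}h_k(h_p-h_{p+r})(y_{i-k}-y_{j-p}).$$
Take norms and use the identities $\sum_{k\le r}(r-k)h_k=r-m_r$ and
$$\sum_{p\ge1}p\,(h_p-h_{p+r})=\sum_{p\ge1}(h_p+\dots+h_{p+r-1})=m_r. \qquad\square$$

Thus the slope $B$ of an affine bound is preserved, while its constant term loses the fraction $q_r$. The next lemma iterates this observation at one scale.

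**Lemma 3.2.** *Assume (A2). Let $R\ge1$ and $T\ge n_0$ be integers with $q_R>0$, and put $\tau=m_R/q_R$. Suppose that $B\ge 0$ and*
$$\|y_i-y_j\|\le B\max\{i-j,R\}\qquad(T\le i\le n,\ j<i). \tag{3.8}$$
*Then, for the same pairs $(i,j)$,*
$$\|y_i-y_j\|\le B(i-j)+E_i,\qquad E_i:=BR\,e^{-(i-T-R)/\tau}+\frac{\varphi(R)}{q_R}. \tag{3.9}$$

*Proof.* We have $q_R(\tau-R)=\sum_{k\le R}kh_k>0$, so $\tau>R$. For $k\le R$,
$$e^{k/\tau}\le\frac1{1-k/\tau}\le1+\frac{k}{\tau-R}.$$
It follows that $\sum_{k\le R}h_ke^{k/\tau}\le(1-q_R)+q_R=1$, and therefore
$$\varphi(R)+\sum_{k=1}^Rh_kE_{i-k}\le E_i. \tag{3.10}$$

We argue by induction on $i$. If $i\le T+R$ or $i-j\ge R$, then (3.9) follows from (3.8). Otherwise $r=i-j<R$ and $j>T\ge n_0$. The induction hypothesis then applies to all pairs $(i-k,j-p)$ with $1\le k\le r$ and $p\ge1$. By (A2), Lemma 3.1 and (3.10),
$$\|y_i-y_j\|\le\varphi(R)+Br+\sum_{k=1}^rh_kE_{i-k}\le Br+E_i. \qquad\square$$

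**Theorem 3.1.** *Let Algorithm 1 run in a normed space and assume (A1) and (A2). If $q_{2^J}>0$ and $n-n_0\ge W_J$, then*
$$\|t_n-y_n\|\le2\Delta\,\frac{m_{2^J}}{2^J}+4\sum_{l=1}^J\frac{\tau_l}{2^l}\,\varphi(2^l). \tag{3.11}$$

*Proof.* Put $T_J=n_0$ and $B_J=2^{-J}\Delta$. For $l=J,\dots,1$, define
$$T_{l-1}=T_l+2^l+\lceil(J-l+2)\tau_l\rceil,\qquad B_{l-1}=\big(1+2e^{-(J-l+2)}\big)B_l+\frac{2\varphi(2^l)}{2^lq_{2^l}}.$$
Since $\tau_l>2^l$, we have $T_0\le n_0+W_J\le n$.

We claim that (3.8) holds with $(R,T,B)=(2^l,T_l,B_l)$ for $0\le l\le J$. For $l=J$ this follows from (A1). If it holds for some $l\ge1$, then Lemma 3.2 applies. For $i\ge T_{l-1}$ the number $E_i$ in (3.9) is at most $2^{l-1}(B_{l-1}-B_l)$, which proves the claim for $l-1$.

Since $\prod_{p\ge2}(1+2e^{-p})<2$, we obtain
$$B_p\le2^{1-J}\Delta+4\sum_{l=p+1}^J\frac{\varphi(2^l)}{2^lq_{2^l}}\qquad(0\le p\le J).$$
If $2^p\le k<2^{p+1}$ with $p<J$, the claim gives $\|y_n-y_{n-k}\|\le B_pk$. If $k\ge2^J$, we use (A1). In both cases,
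$$\|y_n-y_{n-k}\|\le2^{1-J}\Delta\min\{k,2^J\}+4\sum_{l=1}^J\frac{\varphi(2^l)}{2^lq_{2^l}}\min\{k,2^l\}.$$
Finally, $y_n-t_n=\sum_kh_k(y_n-y_{n-k})$. Multiplying the last inequality by $h_k$ and summing gives (3.11). □

When the weights have infinite mean, the initial content of the memory acts as an anchor and gives strong convergence.

**Theorem 3.2.** *Let $D\subset\mathcal H$ be closed and convex. Let $S_n:D\to D$ be nonexpansive mappings satisfying condition (Z), with $\Omega=\bigcap_nF(S_n)\ne\emptyset$. Run Algorithm 1 with $t_0\in D$ and $y_n=S_nt_n$. If $\sum kh_k=\infty$ and $t_n-S_nt_n\to0$, then $t_n\to P_\Omega t_0$ strongly.*

*Proof.* Let $f=P_\Omega t_0$. By induction, $\|t_n-f\|\le\|t_0-f\|$. Put $\alpha_n=\|t_n-f\|^2$ and $\beta_n=2\langle t_0-f,t_n-f\rangle$. Condition (Z) and Lemma 2.1(2) give $\limsup\beta_n\le0$.

We have $t_n-f=\sum_{k=1}^nh_k(y_{n-k}-f)+q_n(t_0-f)$. Lemma 2.1(1) and convexity of the squared norm yield
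$$\alpha_n\le\sum_{k=1}^nh_k\alpha_{n-k}+q_n\beta_n\qquad(n\ge0).$$
By induction, $\alpha_n\le\sum_{k=0}^nv_{n-k}q_k\beta_k$, with $v_n$ as in Lemma 2.2. The coefficients $v_{n-k}q_k$ are nonnegative, have sum one, and tend to zero for each fixed $k$. Hence $\limsup\alpha_n\le0$. □

### 3.2. A Lower Bound for All Stationary Algorithms

In this subsection $\{h_k\}$ is an arbitrary real sequence, and $C,c$ denote positive absolute constants that may change from line to line.

Identify $\mathbb R^2$ with $\mathbb C$. For $Sz=\mu z$ and $t_0=1$, algorithm (1.3) produces $t_n=p_n(\mu)$, where $p_n$ is a real polynomial. Put
$$g_n(\mu)=(1-\mu)p_n(\mu),\qquad\varrho_n=\max_{|\mu|=1}|g_n(\mu)|=\max_{|\mu|\le1}|g_n(\mu)|.$$
Thus $\varrho_n$ is the worst residual over all rotations. We assume that $\varrho_n\to0$ and set
$$N(\varepsilon)=\min\{N\ge1:\varrho_n\le\varepsilon\text{ for all }n\ge N\}.$$

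The numbers $g_n(0)=1-\sum_{k\le n}h_k$ are bounded, and hence so are the $h_k$. Therefore, for $|\mu|<1$, the functions
$$K(s)=\sum_{k\ge1}h_ke^{-ks},\qquad P_\mu(s)=\sum_{n\ge0}p_n(\mu)e^{-ns},\qquad G_\mu=(1-\mu)P_\mu$$
are holomorphic on $\Pi$. Recursion (1.3) gives
$$(1-e^{-s})\big(1-\mu K(s)\big)P_\mu(s)=1-K(s). \tag{3.12}$$
If $|K(s)|>1$ at some point, the choice $\mu=1/K(s)$ would force $K(s)=1$. So $|K|\le1$. As $K(x)\to0$ for $x\to+\infty$, the maximum principle gives $|K|<1$. Consequently
$$u=\operatorname{Re}\frac{1+K}{1-K}$$
satisfies the hypotheses of Lemma 2.3. From (3.12),
$$G_\mu(s)=\frac{2}{1-e^{-s}}\left(\frac{1+K(s)}{1-K(s)}+\frac{1+\mu}{1-\mu}\right)^{-1}. \tag{3.13}$$
Since $(1+\mu)/(1-\mu)$ ranges over $\Pi$, it follows that
$$\Gamma(s):=\sup_{|\mu|<1}|G_\mu(s)|=\frac{2}{|1-e^{-s}|\,u(s)}. \tag{3.14}$$

By (2.5), the function $M(x)=xu(x)$ is nondecreasing on $(0,\infty)$, and
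$$b(x):=M(x)-M(x/2)=\int\frac{3x^2v^2}{(x^2+v^2)(x^2+4v^2)}\,d\nu(v). \tag{3.15}$$
We will show that reaching a given accuracy quickly forces a large increment $b(x)$, and that different accuracies use disjoint increments of $M$.

**Lemma 3.3.** *For all $x,\delta>0$ there is $\omega\in[x,2x]$ with*
$$x\,u(\delta+i\omega)\le24\pi\,b(x)+5\delta\,u(x).$$

*Proof.* Let $I(v)=\int_x^{2x}\delta\,(\delta^2+(\omega-v)^2)^{-1}d\omega$. If $v\in[x/2,4x]$, then $I(v)\le\pi$, and the integrand in (3.15) is at least $1/24$.

For all other $v$ and all $\omega\in[x,2x]$, we have $(\omega-v)^2\ge(x^2+v^2)/5$. Hence $I(v)\le5\delta x/(x^2+v^2)$. By (2.5),
$$\int_x^{2x}u(\delta+i\omega)\,d\omega=\int I\,d\nu\le24\pi\,b(x)+5\delta\,u(x).$$
The mean value theorem completes the proof. □

**Lemma 3.4.** *If $N\ge N(\varepsilon)$ is an integer, $0<\delta\le1/N$ and $\omega\in\mathbb R$, then*
$$\Gamma(\delta+i\omega)\le C\,\Gamma(1/N+i\omega)+\varepsilon/\delta.$$

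*Proof.* For real $\xi$ put $s_\xi=1/N+i\omega+i\xi/N$. Since $|1-e^{-s_\xi}|\ge1-e^{-1/N}\ge e^{-1/N}/N$, we have
$$|1-e^{-s_0}|\le|1-e^{-s_\xi}|+e^{-1/N}|\xi|/N\le(1+|\xi|)\,|1-e^{-s_\xi}|.$$
By (2.6), $u(s_0)\le(4+\xi^2)u(s_\xi)$. Hence (3.14) gives
$$\Gamma(s_\xi)\le4(1+|\xi|)^3\,\Gamma(s_0). \tag{3.16}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,2]$ and equals $1$ on $[0,1]$. Let $\psi(v)=\chi(v)e^{(1-\delta N)v}$. Its first five derivatives are bounded uniformly for $\delta N\in[0,1]$. Thus
$$\psi(v)=\int\widehat\psi(\xi)e^{-i\xi v}d\xi,\qquad|\widehat\psi(\xi)|\le C(1+|\xi|)^{-5}.$$
For $|\mu|<1$, Fubini's theorem and (3.16) give
$$\Big|\sum_{n\ge0}\chi(n/N)\,g_n(\mu)\,e^{-n(\delta+i\omega)}\Big|=\Big|\int\widehat\psi(\xi)\,G_\mu(s_\xi)\,d\xi\Big|\le C\,\Gamma(s_0).$$
The remaining part of $G_\mu(\delta+i\omega)$ involves only indices $n>N$. Its modulus is at most $\varepsilon\sum_{n\ge1}e^{-n\delta}\le\varepsilon/\delta$. Now take the supremum over $\mu$. □

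**Lemma 3.5.** *There are absolute constants $c>0$ and $a=2^{-k_0}$, with $k_0\ge1$ an integer, such that*
$$b(x)\ge\frac{c\,u(x)}{N\big(a/u(x)\big)}\qquad\text{whenever }0<x\le1\text{ and }u(x)\ge1. \tag{3.17}$$

*Proof.* Let $a\le1/2$, to be fixed at the end. Put $\theta=1/u(x)$, $\varepsilon=a\theta$ and $N_0=N(\varepsilon)$.

We first show that $28N_0x\ge1$. Take $\mu=K(x)$. This number is real, and $(1+\mu)/(1-\mu)=1/\theta\ge1$. So $0\le\mu<1$ and $1-\mu\le2\theta$. On $\Pi$,
$$|1-K|\le|1-\mu K|+(1-\mu)\le2|1-\mu K|.$$
By (3.12), $|P_\mu(s)|\le2/|1-e^{-s}|$. Parseval's identity on the line $\operatorname{Re}s=1/N_0$ yields
$$\sum_{n\ge0}|p_n(\mu)|^2e^{-2n/N_0}\le4\sum_{n\ge0}e^{-2n/N_0}\le6N_0.$$
By the Cauchy–Schwarz inequality, $\sum_{n<N_0}|p_n(\mu)|\le e\sqrt6\,N_0\le7N_0$. Using (3.13), we get
$$\frac\theta x\le\frac{\theta}{1-e^{-x}}=G_\mu(x)\le14\,\theta N_0+\frac\varepsilon x.$$
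As $\varepsilon\le\theta/2$, this gives $28N_0x\ge1$.

Now put $N=28N_0$ and $\delta=a/N$, so that $\delta\le1/N\le x$. Choose $\omega\in[x,2x]$ by Lemma 3.3, and let $s_0=1/N+i\omega$. By (2.6), $u(x)\le8xN\,u(s_0)$. Also $|1-e^{-s_0}|\ge cx$, because the entire function $(1-e^{-s})/s$ has no zero in the rectangle $[0,1]+i[0,2]$. Therefore $\Gamma(s_0)\le C\theta N$.

Since $\varepsilon/\delta=\theta N$ and $|1-e^{-(\delta+i\omega)}|\le3x$, formula (3.14) and Lemma 3.4 give
$$\frac{2}{3x\,u(\delta+i\omega)}\le\Gamma(\delta+i\omega)\le C\theta N.$$
By the choice of $\omega$, we have $xu(\delta+i\omega)\le24\pi b(x)+5a/(\theta N)$. Hence
$$1\le C_0\big(\theta N\,b(x)+a\big),$$
where the absolute constant $C_0$ does not depend on $a$. Choosing $a=2^{-k_0}\le1/(2C_0)$ proves (3.17). □

**Theorem 3.3.** *There is an absolute constant $C$ such that every algorithm (1.3) with real coefficients and $\varrho_n\to0$ satisfies*
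$$\sum_{J\ge0}\frac{2^J}{N(2^{-J})}\le C.$$

*Proof.* Since $\varrho_n\to0$, we have $\Gamma(x)\le\sum_n\varrho_ne^{-nx}=o(1/x)$ as $x\downarrow0$. By (3.14), $u(x)\to\infty$. The Schwarz lemma, applied to $\sum h_k\zeta^k$, gives $|K(1)|\le e^{-1}$, so $u(1)<3$.

For $J\ge2$, let $x_J$ be the largest $x\in(0,1]$ with $u(x)=2^J$. By continuity, $x_{J+1}<x_J$. Monotonicity of $M$ then gives $2^{J+1}x_{J+1}\le2^Jx_J$, that is, $x_{J+1}\le x_J/2$. Therefore
$$\sum_{J\ge2}b(x_J)\le\sum_{J\ge2}\big(M(x_J)-M(x_{J+1})\big)\le M(1)<3.$$
By Lemma 3.5, $\sum_{J\ge2}2^J/N(2^{-J-k_0})\le3/c$. Shift the index by $k_0$, and bound the first $k_0+2$ terms using $N\ge1$. □

### 3.3. The Attainable Rates

**Theorem 3.4.** *Let $\{\varepsilon_n\}$ be positive and nonincreasing with limit zero. The following statements are equivalent.*

(a) *$\sum_{n\ge1}1/(n^2\varepsilon_n)<\infty$.*

(b) *There are weights satisfying (H) and an integer $n_*$ with the following property. For every bounded convex subset $D$ of a normed space, every nonexpansive $S:D\to D$ and every $t_0\in D$, algorithm (1.3) satisfies*
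$$\|t_n-St_n\|\le\varepsilon_n\operatorname{diam}D\qquad(n\ge n_*).$$

(c) *There are real coefficients for which the worst residual of (1.3) over rotations of the plane satisfies $\varrho_n=O(\varepsilon_n)$.*

*Moreover, the weights in (b) can be chosen so that $t_n\to P_{F(S)}t_0$ strongly whenever $S$ is a nonexpansive self-mapping of a closed convex subset of a Hilbert space and $F(S)\ne\emptyset$.*

*Proof.* (b)⇒(c). Take the unit disc for $D$.

(c)⇒(a). Let $n_J$ be as in Lemma 2.4. Choose an integer $k\ge1$ with $\varrho_n\le2^k\varepsilon_n$ for all $n\ge1$. Then $N(2^{k-J})\le n_J$. Theorem 3.3 gives $\sum2^J/n_J<\infty$, and Lemma 2.4 gives (a).

(a)⇒(b). By Lemma 2.4, there is a nondecreasing sequence of positive integers $k_J\to\infty$ with $\sum_J4^{k_J}2^J/n_J<\infty$. Put $L_J=J+k_J$ and
$$a_l=\sum_{J:\,L_J\ge l}\frac{2^{k_J+(L_J-l)/2}}{n_J}\qquad(l\ge1).$$
Summing a geometric series gives
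$$\sum_l2^la_l\le4\sum_J\frac{4^{k_J}2^J}{n_J}<\infty.$$

Choose an infinite set $E$ of positive integers with at most $k_J$ elements in $[1,L_J]$ for each $J$. To do so, take its $i$-th element larger than $L_J$ for the finitely many $J$ with $k_J<i$. Let
$$\lambda_l=c_0\big(a_l+2^{-l}\mathbf 1_E(l)\big),\qquad h_k=\sum_{l\ge1:\,2^{l+1}\ge k}2^{-l-1}\lambda_l,$$
where $c_0>0$ is chosen so that $\sum\lambda_l=1$. Thus $\{h_k\}$ is a mixture of the uniform distributions on $\{1,\dots,2^{l+1}\}$. It satisfies (H), and
$$q_{2^l}\ge\lambda_l/2,\qquad\sum_kkh_k\ge\sum_l2^l\lambda_l=\infty.$$

With constants $C_1,C_2,C_3$ independent of $J$, we have
$$m_{2^{L_J}}\le\sum_l\lambda_l\min\{2^{l+1},2^{L_J}\}\le c_0\Big(2\sum_l2^la_l+2k_J+1\Big)\le C_1k_J.$$
For $l\le L_J$, it follows that
$$\tau_l\le\frac{2C_1k_J}{c_0a_l}\le C_2\,k_J2^{-k_J}\,2^{-(L_J-l)/2}\,n_J.$$
Hence $W_{L_J}\le C_3k_J2^{-k_J}n_J$. Since $k_J2^{-k_J}\to0$, all large $J$ satisfy
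$$W_{L_J}\le n_J,\qquad 2^{1-L_J}m_{2^{L_J}}\le2^{-J-1}.$$

Given a large $n$, choose $J$ with $2^{-J-1}<\varepsilon_n\le2^{-J}$. Then $n\ge n_J$. Theorem 3.1, applied at level $L_J$ with $n_0=0$ and $\varphi=0$, proves (b).

For the last assertion, intersect the domain with the closed ball of radius $\|t_0-f\|$ about some $f\in F(S)$. This set is bounded, convex and invariant under $S$. So $t_n-St_n\to0$ by (b), and Theorem 3.2 applies. □

The two estimates also agree for individual algorithms with power tails.

**Corollary 3.1.** *Let $h_k=k^{-\alpha}-(k+1)^{-\alpha}$ with $0<\alpha<2$. Consider the least number of steps after which (1.3) keeps the residual at most $\varepsilon\operatorname{diam}D$ in all problems of Theorem 3.4(b). As $\varepsilon\downarrow0$, this number has the exact order*
$$\varepsilon^{-1/\alpha}\quad(\alpha<1),\qquad\varepsilon^{-1}\log^2(1/\varepsilon)\quad(\alpha=1),\qquad\varepsilon^{-\alpha}\quad(\alpha>1).$$
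*The order is the same if only rotations of the unit disc are admitted.*

*Proof.* Constants here depend on $\alpha$. Condition (H) holds and $q_r=(r+1)^{-\alpha}$. For $R=2^J$, the number $m_R$ has order $R^{1-\alpha}$, $\log R$ or $1$ in the three cases. Theorem 3.1 gives a residual $O(m_R/R)\operatorname{diam}D$ after $O(m_RR^\alpha)$ steps.

For the converse, put $x=1/R$ and $Q(x)=\sum_{r\ge0}q_re^{-rx}\asymp m_R$. Then $1-K(x)=(1-e^{-x})Q(x)$, so $u(x)\asymp R/m_R$ and $M(x)=2/Q(x)+O(x)$. Moreover,
$$0\le Q(x/2)-Q(x)\le\frac x2\sum_{r\ge1}r^{1-\alpha}e^{-rx/2}=O(R^{1-\alpha}).$$
Thus $b(x)=O(R^{1-\alpha}/m_R^2)$. By Lemma 3.5, the accuracy $a/u(x)\asymp m_R/R$ requires at least a constant times $m_RR^\alpha$ steps on rotations. Eliminating $R$ gives the stated orders. □

**Remark:**

1. Suppose that (1.4) fails. Then every algorithm (1.3) misses the rate on a single problem. Indeed, the bilateral shift $S$ on $\ell^2(\mathbb Z)$ satisfies $\|g_n(S)\|=\varrho_n$. The uniform boundedness principle gives $t_0$ with $\sup_n\|t_n-St_n\|/\varepsilon_n=\infty$.
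2. Unlimited memory is essential for the asymptotic gain. For a recursion on $X^d$ as in Section 1 with $\varrho_n\to0$, the function $K$ is rational in $e^{-s}$. Since $u(x)\to\infty$ and $M$ is bounded near $0$, the function $(1+K)/(1-K)$ has a simple pole there. Hence $u(x)\asymp1/x$ and $b(x)=O(x)$. By (3.17), $N(\varepsilon)$ is at least of order $\varepsilon^{-2}$.

## 4. APPLICATIONS

In Sections 4.1–4.3 we take $h_k=1/(k(k+1))$, so that
$$t_n=\frac{t_0}{n+1}+\sum_{k=1}^n\frac{y_{n-k}}{k(k+1)}. \tag{4.18}$$
The letter $C$ again denotes absolute constants.

### 4.1. Inexact and Slowly Varying Mappings

**Theorem 4.5.** *Let $X$ be a normed space and let $\{t_n\}$ be given by (4.18).*

(i) *Let $D\subset X$ be convex with finite diameter $\Delta$, and let $t_0$ and all $y_i$ belong to $D$. Let $2\le L\le n$. Suppose that $S_i:D\to D$ is nonexpansive and $\|y_i-S_it_i\|\le\eta$ for $n-L\le i\le n$. Suppose also that $\sup_{x\in D}\|S_{i+1}x-S_ix\|\le\beta$ for $n-L\le i<n$. Then*
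$$\|t_n-S_nt_n\|\le C\Big(\frac\Delta L+\eta\Big)\log^2L+\beta L.$$

(ii) *Let $S:X\to X$ be nonexpansive, let $f\in F(S)$, and suppose that $\|y_i-St_i\|\le\eta$ for all $i\ge0$. Then*
$$\|t_n-St_n\|\le C\Big(\frac{\|t_0-f\|}n+\eta\Big)\log^2n\qquad(n\ge2).$$

*Proof.* (i) Assumptions (A1) and (A2) hold with $n_0=n-L$ and $\varphi(r)=2\eta+\beta r$. We have $q_r=1/(r+1)$ and $m_{2^l}\le3l/2$. Hence $\tau_l\le3l2^l$ and $W_J\le30J2^J$.

For $L<60$, use $\|t_n-y_n\|\le\Delta$. Otherwise let $J$ be the largest integer with $30J2^J\le L$. Then $J\le\log_2L$ and $2^{-J}<60(J+1)/L$. Theorem 3.1 gives
$$\|t_n-y_n\|\le3\Delta J2^{-J}+12J(J+1)\eta+24J2^J\beta.$$
Adding $\|y_n-S_nt_n\|\le\eta$ proves (i).

(ii) By induction, $\|y_i-f\|\le\|t_0-f\|+(i+1)\eta$ for $i\ge0$. Repeat the argument with $L=n$, $\beta=0$ and $\Delta=2\|t_0-f\|+2(n+1)\eta$. □

The algorithm uses none of the numbers $\Delta,\eta,\beta,L$. Part (i) therefore has the following consequences for exact evaluations on a bounded convex set.

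1. If the mapping stops changing at an unknown time, then $L$ steps later the residual is $O(\log^2L/L)$.
2. Under a small persistent drift $\beta$, the residual is eventually $O(\sqrt\beta\log(1/\beta))$.
3. If $\sup_{x\in D}\|S_{n+1}x-S_nx\|\to0$, then $t_n-S_nt_n\to0$, as we see by letting first $n$ and then $L$ tend to infinity. In the setting of Theorem 3.2, the iterates then converge strongly to the common fixed point nearest to $t_0$.

For comparison, the two classical algorithms tolerate errors less well.

- For (1.1) with $\lambda=1/2$ and $Sz=e^{i\theta}z$, the sequence $t_n=e^{in\theta/2}$ is an inexact orbit with errors $|1-e^{i\theta/2}|^2\le\theta^2/4$. Its residual is always $2|\sin(\theta/2)|$. So errors of size $\eta$ can hold the residual at order $\sqrt\eta$.
- For Halpern's algorithm $t_n=(t_0+ny_{n-1})/(n+1)$ on $\mathbb R$, take $S=-I$, $t_0=0$ and $y_{n-1}=St_{n-1}+(-1)^n\eta$. Then $t_n=(-1)^nn\eta/2$, and the residual is $n\eta$.

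### 4.2. The Douglas–Rachford Splitting Method with Inexact Resolvents

Let $A$ and $B$ be maximal monotone operators on $\mathcal H$, and suppose that $A+B$ has a zero. For $\gamma>0$, write $J^A_\gamma=(I+\gamma A)^{-1}$. The mapping $S=(2J_\gamma^A-I)(2J_\gamma^B-I)$ is nonexpansive and has a fixed point [3].

**Theorem 4.6.** *Run (4.18) for this mapping $S$, computing each resolvent with error at most $\eta$. Put $x_n=J_\gamma^Bt_n$ and $x_n'=J_\gamma^A(2x_n-t_n)$. Then $(x_n-x_n')/\gamma\in Ax_n'+Bx_n$, and*
$$\|x_n-x_n'\|\le C\Big(\frac{\operatorname{dist}(t_0,F(S))}{n}+\eta\Big)\log^2n\qquad(n\ge2).$$

*Proof.* The inclusion is the sum of the two resolvent inclusions. The reflections are nonexpansive, so $\|y_n-St_n\|\le4\eta$. Since $t_n-St_n=2(x_n-x_n')$, the estimate follows from Theorem 4.5(ii). □

### 4.3. Stochastic Fixed Point Problem

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with $\|\cdot\|\le\kappa\|\cdot\|_2$. Let $S:\mathbb R^d\to\mathbb R^d$ be nonexpansive for $\|\cdot\|$, with a fixed point $f$. Suppose that we can draw independent samples $\widetilde S(x,\xi)$ such that, for every $x$,
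$$\mathbb E\,\widetilde S(x,\xi)=Sx,\qquad\mathbb E\|\widetilde S(x,\xi)-Sx\|_2^2\le\sigma^2.$$

**Theorem 4.7.** *Let $y_n$ in (4.18) be the mean of $\ell$ fresh samples at $t_n$. Then*
$$\mathbb E\|t_n-St_n\|\le C\Big(\frac{\|t_0-f\|}n+\frac{\kappa\sigma}{\sqrt\ell}\Big)\log^2n\qquad(n\ge2).$$
*In particular, for fixed $\kappa$, $\sigma$ and $\|t_0-f\|$, an expected residual at most $\varepsilon$ is reached with $O(\varepsilon^{-3}\log^6(1/\varepsilon))$ samples.*

*Proof.* The mapping $S$ acts nonexpansively on the space of integrable random vectors with the norm $\mathbb E\|\cdot\|$. In that space the evaluation errors are at most $\kappa\sigma/\sqrt\ell$, so Theorem 4.5(ii) applies. For the last assertion, take $n\asymp\varepsilon^{-1}\log^2(1/\varepsilon)$ and $\ell\asymp\varepsilon^{-2}\log^4(1/\varepsilon)$. □

For the minibatch Halpern algorithm in finite-dimensional normed spaces, Bravo and Contreras [7] obtained the order $\varepsilon^{-5}$, up to logarithms. In Hilbert spaces, Yang et al. [25] obtain near-optimal sample complexity with the general inertial Mann algorithm. The interest of Theorem 4.7 is therefore in non-Euclidean norms.

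### 4.4. An Algorithm with Logarithmic Storage

For a prescribed accuracy, a convex combination of a few running averages can replace the full history. Averages with several time scales have also been used in gradient methods [20].

---

**Algorithm 2: Multiscale Mann Algorithm (MSM)**

**Initialization:** Choose $t_0\in D$ and an integer $d\ge1$. Put $\lambda_l=2^{-l}/d$ for $1\le l\le d$, $\lambda_0=1-\sum_{l=1}^d\lambda_l$, and $w_0^l=t_0$ for $0\le l\le d$.

**Iterative Step:** Form $t_n=\sum_{l=0}^d\lambda_lw_n^l$, obtain an approximation $y_n\in D$ of $St_n$, and set
$$w_{n+1}^l=(1-2^{-l})w_n^l+2^{-l}y_n\qquad(0\le l\le d).$$

---

**Theorem 4.8.** *Let $D$ be a convex set of finite diameter $\Delta$ in a normed space, and let $S:D\to D$ be nonexpansive. If $\|y_n-St_n\|\le\eta$ for all $n\ge0$, then Algorithm 2 satisfies*
$$\|t_n-St_n\|\le\Delta\max\Big\{\frac{640\,d}n,\ 2^{2-d}\Big\}+65\,d^2\eta\qquad(n\ge1).$$

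*Proof.* This is Algorithm 1 with $h_k=\sum_{l=0}^d\lambda_l2^{-l}(1-2^{-l})^{k-1}$, where $0^0=1$. These weights satisfy (H) and have mean $\lambda_0+1\le2$. For $1\le l\le d$,
$$q_{2^l}\ge\lambda_l(1-2^{-l})^{2^l}\ge\lambda_l/4.$$
Hence $\tau_l\le8d2^l$, and $W_J\le80d2^J$ for $J\le d$.

The assertion is trivial for $n<160d$. Otherwise take the largest $J\le d$ with $80d2^J\le n$. Then $J=d$ or $2^{-J}<160d/n$. Theorem 3.1 with $\varphi=2\eta$ gives $\|t_n-y_n\|\le4\Delta2^{-J}+64d^2\eta$, and the result follows. □

For $\Delta=1$, accuracy $\varepsilon$ is thus reached with $O(\log(1/\varepsilon))$ stored vectors and $O(\varepsilon^{-1}\log(1/\varepsilon))$ evaluations. Each evaluation may have an error of order $\varepsilon/\log^2(1/\varepsilon)$.

## 5. CONCLUSIONS

For stationary algorithms with one evaluation per step, the attainable monotone rates of the residual at the evaluation points are exactly those with $\sum1/(n^2\varepsilon_n)<\infty$. The answer is the same for real and for convex coefficients. It is also the same for rotations of the plane and for nonexpansive self-mappings of bounded convex sets in arbitrary normed spaces. Every attainable rate is compatible with strong convergence in Hilbert spaces.

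Constant coefficients therefore cannot match the order $1/n$ of Halpern's algorithm, but they can come within a factor $(\log n)^{1+\delta}$ of it. The explicit algorithm (4.18) loses a factor $\log^2n$, recovers from changes of the mapping without a restart, and amplifies errors only by $O(\log^2n)$.

Our lower bound does not cover several evaluations per step or coefficients chosen adaptively. We also leave open whether the logarithmic factors in the error terms are necessary.

## REFERENCES

[1] Arjevani, Y.; Shamir, O. On the iteration complexity of oblivious first-order optimization algorithms. *Proc. Mach. Learn. Res.* **48** (2016), 908–916. (Proves an analogue, for smooth convex minimization, of the finite-memory limitation in Remark 2 of Section 3.3.)

[2] Baillon, J.-B.; Bruck, R. E. The rate of asymptotic regularity is $O(1/\sqrt n)$. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Dekker, New York, 1996, 51–81.

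[3] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York, 2011.

[4] Boţ, R. I.; Nguyen, D.-K. Fast Krasnosel'skii–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. *SIAM J. Numer. Anal.* **61** (2023), 2813–2843.

[5] Bravo, M.; Cominetti, R. Sharp convergence rates for averaged nonexpansive maps. *Israel J. Math.* **227** (2018), 163–188.

[6] Bravo, M.; Cominetti, R.; Pavez-Signé, M. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Math. Program.* **175** (2019), 241–262.

[7] Bravo, M.; Contreras, J. P. Stochastic Halpern iteration in normed spaces and applications to reinforcement learning. arXiv:2403.12338.

[8] Clément, Ph.; Nohel, J. A. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. *SIAM J. Math. Anal.* **12** (1981), 514–535.

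[9] Combettes, P. L.; Glaudin, L. E. Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. *SIAM J. Optim.* **27** (2017), 2356–2380.

[10] Cominetti, R.; Soto, J. A.; Vaisman, J. On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* **199** (2014), 757–772.

[11] Contreras, J. P.; Cominetti, R. Optimal error bounds for non-expansive fixed-point iterations in normed spaces. *Math. Program.* **199** (2023), 343–374.

[12] Cortild, D.; Peypouquet, J. Krasnoselskii–Mann iterations: inertia, perturbations and approximation. *J. Optim. Theory Appl.* (2025), doi:10.1007/s10957-024-02600-5.

[13] Dong, Q. L.; Cho, Y. J.; Rassias, T. M. General inertial Mann algorithms and their convergence analysis for nonexpansive mappings. In *Applications of Nonlinear Analysis*, Springer, Cham, 2018, 175–191.

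[14] Dungey, N. Subordinated discrete semigroups of operators. *Trans. Amer. Math. Soc.* **363** (2011), 1721–1741.

[15] Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, New York, 1968.

[16] Garnett, J. B. *Bounded Analytic Functions*, revised 1st ed. Springer, New York, 2007.

[17] Gebregiorgis, S.; Kumam, P.; Seangwattana, T. Modified general inertial Mann and general inertial viscosity algorithms for fixed point and common fixed point problems with applications. *Carpathian J. Math.* **40** (2024), no. 2, 275–291.

[18] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[19] Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **15** (2021), 405–418.

[20] Lucas, J.; Sun, S.; Zemel, R.; Grosse, R. Aggregated momentum: stability through passive damping. *International Conference on Learning Representations*, 2019.

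[21] Mann, W. R. Mean value methods in iteration. *Proc. Amer. Math. Soc.* **4** (1953), 506–510.

[22] Park, J.; Ryu, E. K. Exact optimal accelerated complexity for fixed-point iterations. *Proc. Mach. Learn. Res.* **162** (2022), 17420–17457.

[23] Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **27** (2017), 640–660.

[24] Wittmann, R. Approximation of fixed points of nonexpansive mappings. *Arch. Math.* **58** (1992), 486–491.

[25] Yang, T.; Jiang, T.; Chi, Y.; Cutkosky, A.; Xiao, L. Stochastic inertial Krasnosel'skii–Mann iteration achieves near-optimal sample complexity. arXiv:2609.28543.
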